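# Large Spikes Let Spiking Neural Networks Beat ℓ1 Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A *spiking neural network* (SNN) with connectivity $A^\top A$ and input $A^\top b$ is a natural algorithm for solving $Ax=b$. Chou, Chung and Lu [ITCS 2019] proved that when the spikes are small enough, its firing rate converges to the solution of least $\ell_1$ norm. In that analysis the size of a spike is a source of error.

We ask whether it can instead be a source of power, and we show that it can. For a random $m\times n$ matrix, $\ell_1$ minimization needs $m\approx 2k\log(n/k)$ measurements to recover a $k$-sparse vector. The same network, with spikes $3/2$ times the firing threshold, succeeds from $2\kappa\, k\log(n/k)$ measurements. Here $\kappa\in[1/4,1]$ is an explicit function of the distribution of the non-zero entries. For Gaussian entries, a third of the measurements suffices. For suitable integer alphabets the saving approaches a factor of four, and the firing rate converges exactly to the sparse vector although the $\ell_1$ minimizer is far from it. The constant $\kappa$ is the sharp threshold for the firing rate to remain sparse.

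The proof compares the network with a collection of uncoupled sawtooth oscillators and shows that large spikes fired in error are later cancelled.

## 1 Introduction

A natural algorithm is usually understood by identifying the optimization problem it solves. For integrate-and-fire networks, Barrett, Denève and Machens [BDM13] connected firing rates to a quadratic program. Chou, Chung and Lu [CCL19] then showed that their *simple SNN* selects the solution of $Ax=b$ with the smallest $\ell_1$ norm. Their theorem uses a spiking strength that vanishes with the dimension, so that the network imitates a smooth flow.

The main use of $\ell_1$ minimization is to recover a sparse vector $x^*$ from $b=Ax^*$. A network that imitates $\ell_1$ minimization inherits its limits in this task. This suggests the following question.

> *With spikes as large as the firing threshold, can the simple SNN recover sparse vectors that $\ell_1$ minimization cannot?*

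The answer is yes, and nothing in the network has to change except the spiking strength. Below we define the model, state the results, explain the mechanism and compare with earlier work.

### 1.1 Spiking Neural Networks

Let $A\in\mathbb R^{m\times n}$ have unit columns $A_1,\dots,A_n$, let $b\in\mathbb R^m$, and let $\alpha\in(0,2)$ be the *spiking strength*. We use the two-sided simple SNN of [CCL19] with threshold $1$.

A *state* consists of a time $t$ and a vector $N\in\mathbb Z^n$ of signed spike counts. The *dual SNN*, the *potentials* and the *firing rate* are
$$v=tb-\alpha AN,\qquad u=A^\top v,\qquad x(t)=\alpha N/t .$$
A *run* starts from $t=0$, $N=0$ and obeys two rules.

- **Charging.** While $\|u\|_\infty<1$, time advances and $N$ is fixed.
- **Firing.** If $\|u\|_\infty\ge1$, a non-empty set of neurons with $|u_i|\ge1$ fires. Each of them adds $\operatorname{sgn}(u_i)$ to $N_i$. This is a *round*, and it takes no time.

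A maximal sequence of consecutive rounds is a *cascade*. In [CCL19] all eligible neurons fire together. A run in which one neuron fires per round is called *sequential*. Our main theorem holds for all runs, even if the firing sets are chosen by an adversary.

**Example 1.1.** Let $\alpha\in[1,2)$. An isolated neuron with input $1$ charges to $1$, drops to $1-\alpha$, and repeats. Its potential at time $a\ge0$ is the *sawtooth*
$$\psi_\alpha(a)=\text{the unique element of }(a+\alpha\mathbb Z)\cap[1-\alpha,1).$$
Put $\psi_\alpha(-a)=-\psi_\alpha(a)$, and apply $\psi_\alpha$ to vectors entrywise. If $A$ has orthonormal columns and $b=Ax^*$, then $u=\psi_\alpha(tx^*)$.

### 1.2 Our Results

Let the columns of $A$ be independent uniform unit vectors, as in the rotational symmetry model of [CCL19]. Let $b=Ax^*$, where $x^*$ has $k\le n^{1-\Omega(1)}$ non-zero entries drawn independently from a distribution $\mu$. Write
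$$m=(\rho+o(1))\cdot 2k\log(n/k).$$
The Donoho–Tanner threshold [DT09] for $\ell_1$ minimization is $\rho=1$, whatever $\mu$ is. Call a neuron *true* if it is in the support of $x^*$ and *false* otherwise.

**Large spikes have their own threshold.** Define
$$\kappa_\alpha(\mu)=\sup_{t\ge0}\ \mathbb E_{X\sim\mu}\big[\psi_\alpha(tX)^2\big].$$

**Theorem 1 (informal).** *Let $\alpha\in[1,2)$. If $\rho>\kappa_\alpha(\mu)$, then on any bounded time interval the firing rate has $o(k)$ false entries and relative error $O(1/t)$. For $\alpha\ge3/2$ this persists up to time $e^{\Omega(k)}$, and forever if $\mu$ has finite support. If $\rho<\kappa_\alpha(\mu)$, the firing rate acquires $\Omega(k)$ false entries.*

Theorem 4 is the formal statement for deterministic signals, and Theorem 5 specializes it to random ones. Relative error $\epsilon$ costs $O(k/\epsilon)$ spikes.

**Simple SNN beats $\ell_1$ minimization.** We always have $\frac14\le\kappa_\alpha(\mu)\le1$, and the upper bound is often far from tight.

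**Theorem 2 (informal).** *With $\alpha=3/2$, recovery holds above the thresholds in Table 1.*

| Distribution $\mu$ | $\ell_1$ minimization | Simple SNN | Guarantee for the SNN |
|---|---|---|---|
| Gaussian or Laplace | $2$ | at most $2/3$ | error $e^{-\Omega(k)}$ |
| uniform on $[-1,1]$ | $2$ | $2/3$ | error $e^{-\Omega(k)}$ |
| uniform on $\{\pm1\}$ | $2$ | $2$ | $x(t)\to x^*$ |
| uniform on $\{\pm1,\pm2\}$ | $2$ | $5/4$ | $x(t)\to x^*$ |
| uniform on the divisors of $d!$ | $2$ | $\to1/2$ as $d\to\infty$ | $x(t)\to x^*$ |

*Table 1: Thresholds for $m/(k\log(n/k))$.*

**The transition can be all-or-nothing.** Theorem 1 leaves open whether the network might still find $x^*$ below the threshold, after making many errors. In two cases we rule this out for a long time.

**Theorem 3 (informal).** *Let $k=n^{o(1)}$, let $\mu$ be uniform on $[-1,1]$ or on $\{\pm1,\pm2\}$, and let the eligible neuron of smallest index fire in each round. Below the SNN threshold in Table 1, no true neuron fires before time $n^{\Omega(1)}$.*

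See Theorem 6 for the formal statement.

### 1.3 A Dual View of Large Spikes

In the dual view of [CCL19], $v$ moves inside the polytope $\{v:\|A^\top v\|_\infty\le1\}$ and bounces off its walls. The walls of the false neurons behave like a sphere of radius $\sqrt{\rho k}$. The dual SNN cannot leave this sphere, and well inside it only $o(k)$ of those walls are met. The true columns are almost orthonormal, so $\|v\|_2^2$ is about the sum of the squared potentials of the true neurons.

Small spikes hold each of these potentials at $\pm1$. This requires $\|v\|_2^2\approx k$, and hence $\rho\ge1$. Large spikes make each potential sweep the interval $[1-\alpha,1]$, up to sign, and neurons with different rates drift out of phase. The mean square over this interval is
$$1-\alpha+\alpha^2/3,$$
which has its minimum $1/4$ at $\alpha=3/2$. The dual SNN then fits inside a smaller sphere.

False neurons may still fire, and we must show that their spikes do not accumulate. When $\alpha>1$, a false neuron with count $+1$ contributes $-\alpha<-1$ to its own potential. It therefore fires a negative spike, which erases the error, unless the other neurons keep supplying it with at least $\alpha-1$. For $\alpha\ge3/2$, very few false neurons receive that much on average.

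### 1.4 Related Work

We compare with earlier work in three respects.

**SNN as a solver for sparse problems.** Besides [CCL19], the closest work is by Hu, Genkin and Chklovskii [HGC12], who studied this network with $\alpha=1$. They proved that $\|b-Ax(t)\|_2=O(1/t)$ and that a Lasso-type energy is monotone. In simulations with $n=200$ they found recovery on par with an $\ell_1$ solver. Our potential function is built from their energy.

Spiking locally competitive algorithms converge to Lasso solutions [SZHR14, TLD17]. Zhang, Yu and Zheng [ZYZ20] added an adaptive current that implements a non-convex penalty. They showed convergence to a critical point and reported better recovery in experiments. To our knowledge, no earlier work proves that a spiking network has a lower measurement threshold than $\ell_1$ minimization.

**Other decoders.** Non-spiking algorithms can outperform $\ell_1$ minimization, for example by reweighting [KXAH15]. Takeuchi [Tak24] analyzes the threshold of Bayesian message passing at the sparsity considered here. We do not claim that the SNN improves on these decoders. Our point is that the discreteness of spikes alone, with no prior and no adaptation, improves on the small-spike limit of the same network.

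**Tools.** Condition (G1) below is a form of restricted isometry [CT05]. Condition (G4) is the quotient property of random matrices [Woj10] with its sharp constant. The proof of (G3) uses a Hanson–Wright type bound [HW71]. The proof of Theorem 6 is similar in spirit to Wainwright's witness method [Wai09].

### 1.5 Future Works and Perspectives

First, our results are asymptotic, and the error terms vanish only slowly. How large is the gain at practical sizes, or when $k$ is proportional to $n$?

Second, the factor four is optimal for runs that remain sparse with $\alpha\in[1,2)$. Outside the range of Theorem 6, we do not know whether the network can pass through a phase with many false entries and still recover $x^*$.

Finally, the gain comes from neurons firing out of phase. It would be interesting to know whether this also helps networks with leak or noise.

## 2 Preliminaries

### 2.1 Notations

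We write $\|\cdot\|$ for the Euclidean and operator norms, and $a_+=\max(a,0)$. For a set $B$ of neurons, $z_B$ agrees with $z$ on $B$ and is zero elsewhere. Put
$$E=A^\top A-I,\qquad \lambda=1-\alpha/2,\qquad \Lambda=\log(n/k),\qquad\psi=\psi_\alpha .$$
The principal submatrix of $E$ on a set $U$ is $E_U$. A state is *feasible* if $\|u\|_\infty\le1$. Charging states are feasible, and so is the state at which a cascade starts. A spike is *cancelling* if it decreases $|N_i|$.

### 2.2 The sparse recovery problem

Throughout, $n\to\infty$, $k\to\infty$, $k\le n^{1-\Omega(1)}$ and $m/(2k\Lambda)\to\rho\in(0,\infty)$. In particular, $\log n=O(\Lambda)$. The columns of $A$ are independent uniform unit vectors, independent of $x^*$. The support of $x^*$ is $S$, with $|S|=k$, and $b=Ax^*$. A *false entry* of a vector is a non-zero entry outside $S$. The false entries of a state are those of $N$.

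**Definition 1 (regular signal).** The sequence $x^*=x^*_{(n)}$ is *regular* if $\|x^*\|_4^4=O(k)$ and
$$\lim_{a\to0}\ \limsup_{n}\ \tfrac1k\,\#\{i\in S:|x^*_i|\le a\}=0.$$

For a regular signal, both $\|x^*\|_1$ and $\|x^*\|^2$ are $\Theta(k)$.

**Definition 2 (peak energy).** For $T\in(0,\infty]$, let $K_\alpha(x^*,T)=\frac1k\sup_{0\le t\le T}\|\psi_\alpha(tx^*)\|^2$.

### 2.3 Basic identities

The *error vector* of a state is $w=tx^*-\alpha N$. Thus
$$x^*-x(t)=w/t,\qquad v=Aw,\qquad u=w+Ew .$$
A round adds to $N$ a vector $s\in\{0,\pm1\}^n$ with $s^\top u\ge\|s\|_1$. Therefore
$$\tfrac12\|v-\alpha As\|^2-\tfrac12\|v\|^2\le-\alpha\lambda\|s\|_1+\tfrac{\alpha^2}2s^\top Es .\tag{1}$$
The last term is zero for a single spike. During charging,
$$\tfrac{d}{dt}\tfrac12\|v\|^2=b^\top v=x^{*\top}u\le\|x^*\|_1 .\tag{2}$$

For $\alpha\in[1,2)$, the sawtooth has two elementary properties on $[0,\infty)$.

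- **(S1)** It has period $\alpha$, mean $\lambda$, and mean square $1-\alpha+\alpha^2/3\ge1/4$. The averages of $\psi$ and $\psi^2$ over an interval of length $L$ are within $2/L$ of these values.
- **(S2)** The function $\psi(a)^2-2a$ is non-increasing. Indeed, $|\psi|\le1$, and $\psi^2$ only jumps downward.

## 3 A simple SNN algorithm for sparse recovery

**Theorem 4.** *Fix $\alpha\in[1,2)$. Let $x^*$ be regular, let $T=T_n\in(0,\infty]$, and put $K=K_\alpha(x^*,T)$.*

*(a) Suppose that $\rho>\limsup K$, and that either $T=O(1)$ or $\alpha\ge3/2$. Then, with high probability, every run continues through all finite times $t\le T$ and fires $O((1+t)k)$ spikes up to time $t$. Moreover, uniformly over $0<t\le T$, the firing rate has $o(k)$ false entries and*
$$\|x(t)-x^*\|\le\frac{\sqrt{(K+o(1))\,k}}{t}.$$

*(b) Suppose that $\rho<\liminf K$. Then there is $c>0$ such that, with high probability, every run has a state at some time $t\le T$ with more than $ck$ false entries.*

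Since $K\le1$, the choice $\alpha=3/2$ gives exact convergence for every regular signal when $\rho>1$. So large spikes never raise the threshold above that of $\ell_1$ minimization.

### 3.1 Overview of the proof for Theorem 4

Section 3.2 lists four conditions that $A$ satisfies with high probability. The rest of the proof is deterministic.

We first assume that the run has had few false entries so far. Under this assumption, Lemma 3.2 bounds the error vector and the number of spikes, and Lemma 3.3 shows that the network follows the sawtooth $\psi(tx^*)$.

We then show that the assumption is preserved. By Lemma 3.4, few false entries are created in a window of bounded duration. An averaging argument shows that few old false entries survive such a window.

Changing the signs of columns does not change the distribution of $A$, so we assume $x^*\ge0$. All $O(\cdot)$ and $o(\cdot)$ bounds are uniform over matrices satisfying the four conditions, over runs, and over states.

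### 3.2 Some conditions on the input matrix

Let $q=\lceil k/\sqrt{\min(k,\Lambda)}\,\rceil$. A *walk* of length $L$ is a sequence $0=z^0,z^1,\dots,z^L$ in $\mathbb Z^n$ in which each step changes one coordinate by $\pm1$.

**Lemma 3.1 (random matrices are good).** *There are constants $c_0,C_0>0$ and a sequence $\epsilon_n\to0$ such that the following hold with high probability.*

- **(G1)** *If $U\supseteq S$ and $f=|U\setminus S|\le c_0k$, then $\|E_U\|\le C_0\sqrt{1/\Lambda+f/k}$.*
- **(G2)** *For every $z$ supported on $S$, fewer than $q$ false neurons $j$ have $|(Ez)_j|>(1+\epsilon_n)\|z\|/\sqrt{\rho k}$.*
- **(G3)** *Suppose a walk of length $L\le c_0k$ has $\|z^\ell\|\le Z$ for all $\ell$, and let $\epsilon>C_0Z/\sqrt k$. Then at most $C_0^2Z^2L/(\epsilon^2k)$ neurons $j$ have $\max_\ell|(Ez^\ell)_j|\ge\epsilon$.*
- **(G4)** *If $|A_j^\top v|\le1$ for all false $j$, then $\|v\|\le(1+\epsilon_n)\sqrt{\rho k}$.*

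The proof is in Appendix A. We assume (G1)–(G4) for the rest of this section.

### 3.3 Sparse runs stay bounded

Let $\beta=\beta_n\to0$ with $\beta\ge\Lambda^{-1/2}$, and put $r=\beta k$. An initial part of a run is a *sparse prefix* if each of its states, including those inside cascades, has at most $r$ false entries. A *window* is the part of the prefix between two of its states.

By (G1), there is $\delta=O(\sqrt\beta)$ such that $\|E_U\|\le\delta$ whenever $|U\setminus S|\le2r$. Also $\|E_S\|=O(\beta)$. In particular, $\|v\|^2=(1\pm\delta)\|w\|^2$ throughout a sparse prefix.

**Lemma 3.2 (a priori bounds).** *In a sparse prefix:*

1. *every state has $\|w\|^2=O(k)$, and no round increases $\|v\|$;*
2. *a window of duration $\tau$ contains $O((1+\tau)k)$ spikes;*
3. *for every state and every set $B$ of neurons, $\|w_B\|^2=O(|B|+r)$.*

*Proof.* If $z$ has at most $2r$ false entries, then
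$$|z^\top Ez|\le\|E_S\|\|z_S\|^2+2\delta\|z_S\|\|z_{S^c}\|+\delta\|z_{S^c}\|^2\le\sum_i\omega_iz_i^2,\tag{3}$$
where $\omega_i=\|E_S\|+2\delta^2/\lambda=O(\beta)$ on $S$ and $\omega_i=\lambda$ off $S$. For large $n$, all $\omega_i\le\lambda\le1/2$.

Inequality (3) applies to the difference of any two count vectors in the prefix. So by (1), a round decreases $\frac12\|v\|^2$ by at least
$$\sum_i\big(\alpha\lambda-\tfrac{\alpha^2}2\omega_i\big)|s_i|,\tag{4}$$
and each coefficient in this sum is at least $\alpha\lambda^2$.

At a feasible state, let $U=S\cup\operatorname{supp}N$. Then $u_U=(I+E_U)w_U$, so $\|w\|\le\sqrt{|U|}/(1-\delta)$. Cascades start at feasible states and decrease $\|v\|$, which proves part 1. Part 2 follows from part 1, (2) and (4).

For part 3, first take a feasible state. We have $|w_i|\le1+|(Ew)_i|$ on $U$ and $w_i=0$ off $U$. Since $\|(Ew)_U\|^2\le\delta^2\|w\|^2=O(r)$, the claim follows.

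Now suppose that a cascade starts from a feasible state with potentials $u^0$ and has so far added $z$ to $N$. By (3), the change in $\frac12\|v\|^2$ is
$$-\alpha z^\top u^0+\tfrac{\alpha^2}2\|Az\|^2\ge-\alpha\|z\|_1+\tfrac{\alpha^2}2\sum_i(1-\omega_i)z_i^2 .$$
By (4), this change is at most $-\sum_i(\alpha\lambda-\frac{\alpha^2}{2}\omega_i)|z_i|$. Using $1-\lambda=\alpha/2$ and rearranging,
$$\sum_i(1-\omega_i)(z_i^2-|z_i|)\le2\sum_i\omega_i|z_i| .$$
Let $Q=\sum_i(|z_i|-1)_+^2$. The left side is at least $Q/2$. On the right, $\|z_S\|_1=O(k)$ by part 1, and $\|z_{S^c}\|_1\le2r+\sqrt{2rQ}$. Hence $Q=O(r+\sqrt{rQ})$, which gives $Q=O(r)$.

It follows that $\|z_B\|^2=O(|B|+r)$. The cascade has changed $w$ by $-\alpha z$, so part 3 holds here too. ∎

### 3.4 Sawtooth coupling

We compare the network with $k$ isolated neurons that receive the inputs $x_i^*$.

**Definition 3 (sawtooth coupling).** At time $t$, let $N^\circ=(tx^*-\psi(tx^*))/\alpha$ be the spike counts of the isolated neurons. The *deviation* of a state is $y=w-\psi(tx^*)=\alpha(N^\circ-N)$.

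Every non-zero entry of $y$ has absolute value at least $1$.

**Lemma 3.3 (the network follows the sawtooth).** *In a sparse prefix:*

1. *a window of duration $O(1)$ contains $o(k)$ cancelling spikes and satisfies $\int\|y\|^2dt=o(k)$;*
2. *every state at a time $t\le T$ has $\|w\|^2\le(K+o(1))k$.*

*Proof.* Define
$$H=\tfrac12\|v\|^2+\alpha\lambda\|N\|_1,\qquad H^\circ=\tfrac12\|\psi(tx^*)\|^2+\alpha\lambda\|N^\circ\|_1 .$$
For $\alpha=1$, $H$ is a rescaling of the energy in [HGC12]. Our potential function is $\Phi=H-H^\circ-\frac12w^\top Ew$. We also put $Y=\sum_ix_i^*|y_i|$.

**Claim 3.3.1.** $0\le\Phi\le2\|y\|^2$.

*Proof of Claim 3.3.1.* Let $h_i(p)=\frac12(tx_i^*-\alpha p)^2+\alpha\lambda|p|$, so that $\Phi=\sum_i(h_i(N_i)-h_i(N^\circ_i))$. For integers $p\ge0$ we have $h_i(-p)\ge h_i(p)$ and
$$h_i(p+1)-h_i(p)=\alpha\big(1-(tx_i^*-\alpha p)\big).$$
This difference is non-positive for $p<N_i^\circ$ and positive otherwise. So $N^\circ_i$ minimizes $h_i$ over $\mathbb Z$, and $\Phi\ge0$. For the upper bound, the $i$th term is at most $\frac12y_i^2+|y_i|+\lambda|y_i|\le2y_i^2$. ∎

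**Claim 3.3.2.** *A window of duration $\tau$ with $P$ cancelling spikes satisfies*
$$\Phi_{\rm end}+2\alpha\lambda P+\int Y\,dt\le\Phi_{\rm start}+O\big(\beta^{1/4}(1+\tau)k\big).$$

*Proof of Claim 3.3.2.* By Lemma 3.2, both $|w^\top Ew|$ and $\sum_ix_i^*|(Ew)_i|$ are $O(\sqrt\beta\,k)$. It therefore suffices to follow $H-H^\circ$.

A round with $p$ cancelling spikes changes $\|N\|_1$ by $\|s\|_1-2p$. By (1), it changes $H$ by at most $2\delta\|s\|_1-2\alpha\lambda p$. All rounds together contribute at most $O(\sqrt\beta(1+\tau)k)-2\alpha\lambda P$.

The function $H^\circ$ is continuous in $t$, because $\frac12-\frac12(1-\alpha)^2=\alpha\lambda$. During charging, (2) gives
$$\tfrac d{dt}(H-H^\circ)=x^{*\top}\big(u-\psi(tx^*)\big)=-Y+2\sum_ix_i^*(y_i)_++x^{*\top}Ew .$$

It remains to bound the middle term, which comes from neurons that fire late. For $i\in S$, let $\phi_i=\psi(tx_i^*)+\alpha-1\in[0,\alpha)$. Suppose $y_i>0$. Then $w_i\ge1+\phi_i$, and $u_i\le1$ forces $|(Ew)_i|\ge\phi_i$. The bound $u_i\le 1$ also gives $y_i\le2+|(Ew)_i|$. With $\eta=\beta^{1/4}$, we obtain
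$$(y_i)_+\le(1+2/\eta)\,|(Ew)_i|+2\cdot\mathbf 1[\phi_i\le\eta].$$
By periodicity, $\int x_i^*\,\mathbf 1[\phi_i\le\eta]\,dt\le\eta(1+\tau x_i^*)$ over the window. Multiplying the last display by $x_i^*$, summing and integrating gives $O(\beta^{1/4}(1+\tau)k)$. ∎

Next, apply part 3 of Lemma 3.2 to $B=\operatorname{supp}y$. For every $a>0$,
$$\|y\|^2=O(|B|+r)=O\big(r+\#\{i\in S:x_i^*\le a\}+Y/a\big).\tag{5}$$
Let $a\to0$ slowly and use regularity. It follows that whenever $Y$ is $o(k)$, so is $\|y\|^2$. The same holds for their integrals over a bounded interval.

We now show that $\Phi=o(k)$ at every state, however late. Let $\tau=\beta^{-1/8}$. For a state at time $t\le\tau$, apply Claim 3.3.2 from the initial state, where $\Phi=0$.

For $t>\tau$, apply it to the preceding window of duration $\tau$. Since $\Phi_{\rm start}=O(k)$, some state in this window has $Y=O(\beta^{1/8}k)$. At that state $\Phi=o(k)$, by (5) and Claim 3.3.1. A second application of Claim 3.3.2, starting from there, gives $\Phi=o(k)$ at the given state.

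In a window of bounded duration, Claim 3.3.2 now gives $P=o(k)$ and $\int Y\,dt=o(k)$. Together with (5), this proves part 1.

For part 2, fix a constant $\tau>0$. By (2) and Lemma 3.2, $\|v\|^2$ grows by at most $O(\tau k)$ in time $\tau$. If $t\le\tau$, this gives $\|w\|^2=O(\tau k)$. Otherwise, part 1 provides an earlier state in $[t-\tau,t]$ with $\|y\|^2=o(k)$, and there $\|v\|^2\le(K+o(1))k$. In both cases $\|w\|^2\le(K+O(\tau)+o(1))k$, and $\tau$ is arbitrary. ∎

### 3.5 Few false neurons reach the threshold

In this subsection we take $\beta=\min(k,\Lambda)^{-1/12}$, so that $q=\lceil\beta^6k\rceil$.

**Lemma 3.4 (few new errors).** *Fix $\epsilon\in(0,1/4)$ with $\limsup K<(1-4\epsilon)^2\rho$. Consider a window of duration $O(1)$ in a sparse prefix that ends by time $T$. All but $o(r)$ false neurons $j$ satisfy, at every state of the window,*
$$|(Ew_{S^c})_j|\le\epsilon\qquad\text{and}\qquad|(Ew_S)_j|<1-\epsilon .\tag{6}$$

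*Proof.* To apply (G3), we split rounds into single spikes. This at most doubles the maximal squared norm along a walk, since each coordinate has either its old or its new value.

Let $D$ be the net change of $N$ over the window. Lemma 3.2 gives $\|D\|^2=O(k)$. A set $B$ of neurons fires at most $\|D_B\|_1+2P$ spikes in the window, where $P=o(k)$ is the number of cancelling spikes. By the Cauchy–Schwarz inequality,
$$|\operatorname{supp}D_B|=o(k)\quad\Longrightarrow\quad B\text{ fires }o(k)\text{ spikes in the window.}\tag{7}$$
We treat three groups of spikes.

*False neurons.* By part 3 of Lemma 3.2, $\|N_{S^c}\|_1\le\|N_{S^c}\|^2=O(r)$ at every state. Walk monotonically from $0$ to the initial value of $N_{S^c}$, and then follow $N_{S^c}$ through the window. This walk has $Z^2=O(r)$, and it has length $o(k)$ by (7). Since $w_{S^c}=-\alpha N_{S^c}$, condition (G3) gives the first inequality of (6) with $o(r)$ exceptions.

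*Busy true neurons.* Let $B$ be the set of true neurons that fire more than $\beta^{-2}$ times in the window. Then $|B|=O(\beta^2k)$, so
$$\|x_B^*\|^2\le\sqrt{|B|}\,\|x^*\|_4^2=O(r).$$
Let $z$ be the change of $N_B$ since the start of the window. We have $\alpha N_B=tx_B^*-w_B$ and $\|w_B\|^2=O(r)$, so $\|z\|^2=O(r)$ throughout. By (7) and (G3), $|\alpha(Ez)_j|\le\epsilon$ holds throughout the window, with $o(r)$ exceptions $j$.

*Other true neurons.* Let $\tilde w=w_S+\alpha z$. This vector is supported on $S$ and is unaffected by the spikes of $B$. By Lemma 3.3, $\|\tilde w\|^2\le(K+o(1))k$.

Cut the window into blocks. Start a new block when time $\beta^4$ has elapsed in the current one, or just after a round that takes the block's number of spikes from $S\setminus B$ above $\beta^4k$. There are $O(\beta^{-4})$ blocks. In a block that starts at time $t_0$ with value $\tilde w^0$,
$$\tilde w=\tilde w^0+(t-t_0)x^*-\alpha z'.$$
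Here $z'$ follows a walk of length at most $\beta^4k$, and $\|z'\|^2\le\|z'\|_\infty\|z'\|_1\le\beta^2k$. We bound the three terms.

- By (G2), $|(E\tilde w^0)_j|\le1-4\epsilon$, with fewer than $q$ exceptions.
- By (G2), $|(t-t_0)(Ex^*)_j|=O(\beta^4)$, with fewer than $q$ exceptions.
- By (G3), $|\alpha(Ez')_j|\le\epsilon$ throughout the block, with $O(\beta^6k)$ exceptions.

Over all blocks, there are $O(\beta^2k)=o(r)$ exceptions. Every false neuron outside all of the exceptional sets has $|(Ew_S)_j|\le1-2\epsilon+o(1)$ throughout the window. ∎

### 3.6 The convergence of the firing rate

*Proof of Theorem 4(a).* Take $\beta$ as in Section 3.5. We first choose constants $\epsilon$ and $W$.

If $T=O(1)$, take $\epsilon$ as in Lemma 3.4 and $W\ge T$.

Otherwise $\alpha\ge3/2$, so $\lambda\le1/4$. Averaging $\|\psi(tx^*)\|^2$ over time, (S1) and regularity give $\limsup K\ge1/4$. Hence $\rho>1/4$. Take $\epsilon$ as in Lemma 3.4, small enough that
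$$(1/4+\epsilon)/\sqrt\rho<1/2-\epsilon.\tag{8}$$
Let $\bar\psi$ be the average of $\psi(tx^*)$ over any time interval of length $W$. By (S1), $|\bar\psi_i|\le\min\{1,\lambda+2/(Wx_i^*)\}$ on $S$. By regularity, we can fix $W$ so that $\|\bar\psi\|\le(1/4+\epsilon)\sqrt k$ for all large $n$.

Suppose that some round, at a time $t\le T$, is the first to produce more than $r$ false entries. The states before this round form a sparse prefix. Apply Lemma 3.4 to its last $W$ units of time, or to all of it if $t\le W$. At least $r-o(r)$ of the false entries after the round belong to neurons that satisfy (6). Let $j$ be one of them.

Whenever $N_j=0$ in the window, $|u_j|=|(Ew)_j|<1$ and $j$ cannot fire. Since $N_j\ne0$ after the round, $N_j$ is non-zero throughout the window. It therefore has a constant sign $\sigma$. If $t\le W$, this contradicts $N=0$ at time $0$.

So $t>W$, and we are in the second case. At each charging state of the window,
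$$\sigma(Ew)_j=\sigma u_j+\alpha|N_j|\ge\alpha-1\ge1/2 .$$
By (6), $\sigma(Ew_S)_j\ge1/2-\epsilon$. Let $\bar w$ be the time average of $w_S$ over the window. Then $|(E\bar w)_j|\ge1/2-\epsilon$.

On the other hand, Lemma 3.3 gives
$$\|\bar w\|\le\|\bar\psi\|+o(\sqrt k)\le(1/4+\epsilon+o(1))\sqrt k .$$
By (G2) and (8), there are fewer than $q=o(r)$ such neurons $j$. This is a contradiction.

Hence every state up to time $T$ has at most $r=o(k)$ false entries. Part 2 of Lemma 3.2 bounds the number of spikes. In particular, every cascade ends and rounds do not accumulate in finite time. The error bound is part 2 of Lemma 3.3. ∎

*Proof of Theorem 4(b).* Suppose that no $c>0$ works. Then, along a subsequence of $n$, there are matrices satisfying (G1)–(G4) and runs with at most $\beta_nk$ false entries up to time $T$, where $\beta_n\to0$. We may assume $\beta_n\ge\Lambda^{-1/2}$, so Lemmas 3.2 and 3.3 apply. In particular, these runs continue through all finite times $t\le T$.

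Choose a constant $\epsilon>0$ and times $t\le T$ with $\|\psi(tx^*)\|^2\ge(\rho+2\epsilon)k$. Choose a constant $\tau>0$ with $2\tau\|x^*\|_1\le\epsilon k$. By (S2), we have $t>\tau$ and
$$\|\psi(t'x^*)\|^2\ge(\rho+\epsilon)k\qquad\text{for all }t'\in[t-\tau,t].$$
By Lemma 3.3, some charging state in this interval has $\|y\|^2=o(k)$. This state is feasible and has $\|v\|^2\ge(\rho+\epsilon-o(1))k$, contradicting (G4). ∎

## 4 Simple SNN versus ℓ1 minimization

### 4.1 Random signals

**Theorem 5.** *Let $\mu$ have a finite fourth moment and no atom at $0$. Let the non-zero entries of $x^*$ be independent samples from $\mu$, and fix $\alpha\in[1,2)$.*

1. *If $\rho>\kappa_\alpha(\mu)$, the conclusion of Theorem 4(a) holds for every constant $T$. If also $\alpha\ge3/2$, it holds for $T=e^{ck}$ with some $c>0$, and for $T=\infty$ when $\mu$ has finite support.*
2. *If $\rho<\kappa_\alpha(\mu)$, the conclusion of Theorem 4(b) holds for some constant $T$.*
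3. *If $\rho<1$, then with high probability every $\ell_1$ minimizer $\hat x$ for $(A,b)$ has $\|\hat x-x^*\|=\Omega(\|x^*\|)$.*

Part 3 is the known failure of $\ell_1$ minimization below its threshold. We include a short proof for this matrix model.

*Proof.* Take the entries to be the first $k$ terms of an infinite i.i.d. sequence, and condition on that sequence. Almost surely $x^*$ is regular.

Fix $\epsilon>0$, and fix $h>0$ with $2h\,\mathbb E|X|<\epsilon$. By Hoeffding's inequality, at any given time $\frac1k\|\psi(tx^*)\|^2$ exceeds $\kappa_\alpha(\mu)+\epsilon$ with probability at most $e^{-2\epsilon^2k}$. Take a union bound over the multiples of $h$ up to $e^{\epsilon^2k}$, and use (S2) between them. By the Borel–Cantelli lemma, almost surely
$$\limsup K_\alpha(x^*,e^{\epsilon^2k})\le\kappa_\alpha(\mu)+2\epsilon.$$
If $\mu$ has finite support, the empirical frequencies converge, so $K_\alpha(x^*,\infty)\to\kappa_\alpha(\mu)$. This proves part 1. Part 2 follows from the law of large numbers at a single time $t$ with $\mathbb E\,\psi(tX)^2>\rho$.

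For part 3, linear programming duality and (G4) give, for every $b'$,
$$\min\{\|z\|_1:Az=b'\}=\max\{b'^\top v:\|A^\top v\|_\infty\le1\}\le(1+o(1))\sqrt{\rho k}\,\|b'\| .$$
Fix $p\in(\sqrt\rho,1)$. Choose a constant $a>0$ such that at least $pk$ entries have $|x_i^*|\ge a$. Let $z_i=a\operatorname{sgn}(x_i^*)$ on these entries, and $z_i=0$ elsewhere. By (G1), $\|Az\|\le(1+o(1))a\sqrt k$.

Add to $x^*-z$ a representation of $Az$ of least $\ell_1$ norm. The result solves $Ax=b$, so
$$\|\hat x\|_1\le\|x^*\|_1-apk+(1+o(1))a\sqrt\rho\,k=\|x^*\|_1-\Omega(k).$$
Finally, $\sqrt k\,\|\hat x-x^*\|\ge\|x^*\|_1-\|\hat x_S\|_1=\Omega(k)$. ∎

**Remark 1.** Large spikes are necessary for this gain in sequential runs, even if one is allowed to stop early. By (1), (2) and weak duality, such a run has $\alpha\lambda\|N\|_1\le t\|\hat x\|_1$, that is, $\|x(t)\|_1\le\|\hat x\|_1/\lambda$. If $\rho<1$ and $\alpha$ is below a small constant, the last step of the proof gives $\|x(t)-x^*\|=\Omega(\|x^*\|)$ for every $t>0$.

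### 4.2 The value of the threshold

The next lemma and Theorem 5 give Table 1.

**Lemma 4.1 (values of $\kappa$).**

1. *For $\alpha\in[1,2)$, we have $1-\alpha+\alpha^2/3\le\kappa_\alpha(\mu)\le1$. The upper bound is attained when $|X|$ is constant.*
2. *If $|X|$ has a non-increasing density on $(0,\infty)$ and $\alpha\in[1,3/2]$, then $\kappa_\alpha(\mu)\le1/3$. Equality holds for the uniform distribution on $[-1,1]$.*
3. *If $\mu$ is uniform on $\{\pm1,\pm2\}$, then $\kappa_{3/2}(\mu)=5/8$.*
4. *If $\mu_d$ is uniform on the positive divisors of $d!$, then $\kappa_{3/2}(\mu_d)\to1/4$ as $d\to\infty$.*

*Proof.* (1) For the lower bound, average over $t$ and use (S1). The other claims follow from $\sup\psi^2=1$.

(2) The distribution of $|X|$ is a mixture of uniform distributions on intervals $[0,L]$. So it suffices to show that $\int_0^L(\psi^2-\frac13)\le0$ for every $L$.

Let $g(a)=(a^3-a)/3$, and let $p=(L-\psi(L))/\alpha$ be the number of jumps of $\psi$ in $[0,L]$. Since $g(0)=g(1)=0$, the integral equals
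$$g(\psi(L))-p\,g(1-\alpha).$$
If $p=0$, this is non-positive because $g\le0$ on $[0,1]$. If $p\ge1$, it is non-positive because $g(1-\alpha)\ge0$ is the maximum of $g$ on $[1-\alpha,1]$. The integral vanishes at $L=1$, which gives the equality case.

(3) The function $\psi(t)^2+\psi(2t)^2$ has period $3/2$, is convex between its jumps, and jumps downward. So its supremum is a left limit at a jump. At $t=\frac12,1,\frac54$, the left limits of $(\psi(t),\psi(2t))$ are $(\frac12,1)$, $(1,\frac12)$ and $(-\frac14,1)$. The supremum is $5/4$, and $\kappa_{3/2}(\mu)$ is half of it.

(4) Let $X_d\sim\mu_d$, and let $t_d\geq 0$ be arbitrary. Let $\pi$ be a subsequential weak limit of the law of $t_dX_d$ on the circle $\mathbb R/\frac32\mathbb Z$.

The prime exponents of $X_d$ are independent, and the exponent of each fixed prime is uniform on a range that grows with $d$. So multiplication by a fixed integer $j\ge1$ changes $\mu_d$ by $o(1)$ in total variation. Hence $\pi$ is invariant under every such multiplication, and its Fourier coefficients satisfy $\hat\pi(j)=\hat\pi(1)$.

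Averaging over $j$ identifies this common value as $p=\pi(\{0\})$. Thus $\pi$ is a mixture of the point mass at $0$, with weight $p$, and the uniform distribution. The only discontinuity of $\psi^2$ on the circle is at $1$, which is not an atom of $\pi$. So along the subsequence,
$$\mathbb E\,\psi(t_dX_d)^2\to(1-p)/4\le1/4.$$
Together with part 1, this proves the claim. ∎

### 4.3 Silence below the threshold

**Theorem 6.** *Let $k=n^{o(1)}$, let $x^*$ be regular, and suppose that*
$$\rho<\liminf\frac{\|x^*\|^2}{k\,\|x^*\|_\infty^2}.$$
*Fix $\alpha\in(0,2)$, and let the eligible neuron of smallest index fire in each round. There is $c>0$ such that, with high probability, no true neuron fires before time $n^c$.*

The ratio tends to $1/3$ for entries uniform on $[-1,1]$, and to $5/8$ for entries uniform on $\{\pm1,\pm2\}$. These values match Lemma 4.1, which gives Theorem 3.

*Proof.* Delete the true neurons and run the remaining network on the same input $b$. This reduced run is a function of $b$ and the false columns. It suffices to show that $|A_i^\top v|<1$ along it for all $i\in S$, because the full network then follows the same run.

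Condition on $b$ and the false columns. With high probability they satisfy (G4) and $\|b\|=(1+o(1))\|x^*\|$. Single spikes decrease $\|v\|$, so $\|v\|\le(1+o(1))\sqrt{\rho k}$ throughout the reduced run.

During charging, $\frac12\|v\|^2$ grows at rate $b^\top v=O(k)$. By (1), there are $O(kn^c)$ spikes up to time $n^c$. So the path of $v$ is piecewise linear with $O(kn^c)$ vertices, and we only need to check these vertices. Split $A_i$ into its components parallel and orthogonal to $b$.

*Parallel component.* We have $A_i^\top b=x_i^*+A_i^\top(b-x_i^*A_i)$. Before conditioning, the vector in parentheses is independent of $A_i$, and by (G1) it has norm $O(\sqrt k)$. By the spherical tail bound in Appendix A, with high probability
$$\max_{i\in S}|A_i^\top b-x_i^*|=O\big(\sqrt{k\log k/m}\big)=o(1).$$
So this component contributes at most $\|x^*\|_\infty\sqrt{\rho k}/\|x^*\|+o(1)$ to $|A_i^\top v|$. By hypothesis, this is at most $1-2\epsilon$ for some constant $\epsilon>0$.

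*Orthogonal component.* The conditional law of $A_i$ is invariant under rotations that fix $b$. So the direction of this component is uniform in $b^\perp$. At a given vertex, its contribution exceeds $\epsilon$ with probability at most $2e^{-\Omega(m/k)}\le n^{-c'}$, where $c'>0$ does not depend on $c$.

Take $c=c'/2$. A union bound over the $O(k^2n^c)$ pairs of a true neuron and a vertex completes the proof. ∎

## A Missing proofs for Theorem 4

Write $A_j=g_j/\|g_j\|$, where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^m$. We use two standard facts.

- **Gaussian singular values** [DS01, Theorem II.13]. A $p\times p'$ standard Gaussian matrix has largest singular value at most $\sqrt p+\sqrt{p'}+\tau$. If $p\ge p'$, its smallest singular value is at least $\sqrt p-\sqrt{p'}-\tau$. Each bound fails with probability at most $e^{-\tau^2/2}$.
- **Spherical tail bound.** If $\zeta$ is a uniform unit vector in $\mathbb R^p$ and $z$ is fixed, then $\Pr[|\zeta^\top z|>\tau\|z\|]\le2e^{-p\tau^2/2}$.

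*Proof of Lemma 3.1.* We prove the four conditions in turn.

**(G1).** Apply the singular value bounds to $(g_j)_{j\in U}$ with $\tau^2=2k+4f\log n$. Over all $U$, the failure probability is at most $\sum_f2n^fe^{-k}n^{-2f}\le4e^{-k}$. Otherwise, all singular values are
$$\sqrt m\,\big(1\pm O(\sqrt{1/\Lambda+f/k})\big).$$
The column norms lie in the same range, so normalizing the columns gives (G1) when $c_0$ is small. The case $f=1$ also shows that $\|g_j\|=(1+o(1))\sqrt m$ for all $j$.

**(G2).** Condition on the true columns, and let the columns of $V$ be an orthonormal basis of their span. For a set $J$ of $q$ false neurons, the matrix with rows $g_j^\top V$, $j\in J$, is a $q\times k$ standard Gaussian matrix.

Take $\tau^2=2q\log(en/q)+2k$ and a union bound over $J$. With probability at least $1-e^{-k}$, all these matrices have norm at most
$$\sqrt q+\sqrt k+\tau=(1+o(1))\sqrt{2q\Lambda}.$$
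Here we used $k=o(q\Lambda)$ and $\log(k/q)=O(\log\Lambda)$.

If $z$ is supported on $S$ and $j$ is false, then $(Ez)_j=A_j^\top Az$. By (G1), $\|Az\|\le(1+o(1))\|z\|$. Thus
$$\frac1q\sum_{j\in J}(Ez)_j^2\le(1+o(1))\frac{2\Lambda}m\|z\|^2=(1+o(1))\frac{\|z\|^2}{\rho k}$$
for all $J$ and $z$, which is (G2).

**(G3).** We first show that for every fixed $n\times n$ matrix $M$ and every $0\le\tau\le2$,
$$\Pr\big[\langle M,E\rangle>\tau\|M\|_F\big]\le e^{-m\tau^2/32}.\tag{9}$$
We may assume that $M$ is symmetric, has zero diagonal, and has $\|M\|_F=1$. Its eigenvalues $\nu_l$ then satisfy $\sum\nu_l=0$ and $\sum\nu_l^2=1$.

Let $R=\sum_{i\ne j}M_{ij}\,g_i^\top g_j$. We have $-\log(1-a)\le a+a^2$ for $|a|\le1/2$. So for $0\le\theta\le1/4$,
$$\mathbb E\,e^{\theta R}=\prod_l(1-2\theta\nu_l)^{-m/2}\le e^{2m\theta^2}.$$
The norms $\|g_j\|$ are independent of each other and of $A$. Hence $\mathbb E[R\mid A]=\chi^2\langle M,E\rangle$, where $\chi^2=(\mathbb E\|g_1\|)^2\ge m/2$. By the inequalities of Jensen and Markov, the probability in (9) is at most $e^{2m\theta^2-\theta m\tau/2}$. Taking $\theta=\tau/8$ proves (9).

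Now fix $1\le L\le c_0k$. Choose a walk of length $L$, a set $J$ of at most $L$ neurons, and for each $j\in J$ an index $\ell_j$ and a sign $\sigma_j$. Let $M$ have $j$th row $\sigma_jz^{\ell_j}$ for $j\in J$, and zero rows elsewhere. The number of such matrices is at most
$$(2n)^L\,(2n(L+1))^L\le n^{4L}.$$
Apply (9) with $\tau^2=160L\log n/m=O(L/k)$, which is at most $4$ when $c_0$ is small. The total failure probability is at most $\sum_Ln^{-L}=o(1)$. Since $\|M\|_F\le Z\sqrt{|J|}$, we obtain
$$\sum_{j\in J}\max_\ell|(Ez^\ell)_j|\le C_0Z\sqrt{|J|L/k}\qquad\text{whenever }|J|\le L .$$

If every $j\in J$ reaches the level $\epsilon$, this gives $|J|\le C_0^2Z^2L/(\epsilon^2k)<L$. So fewer than $L$ neurons reach that level. Taking $J$ to be all of them proves (G3).

**(G4).** Fix $\epsilon\in(0,1)$ and a unit vector $\zeta$. For large $n$,
$$\Pr\big[g_j^\top\zeta\ge(1-\epsilon)\sqrt{2\Lambda}\big]\ge e^{-(1-\epsilon)\Lambda}.$$
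So the probability that no false $j$ satisfies this inequality is at most $\exp(-\frac k2e^{\epsilon\Lambda})=\exp(-kn^{\Omega(1)})$.

A $1/\sqrt m$-net of the unit sphere has $\exp(O(k\log^2n))$ points, so a union bound covers the whole net. Moving from a unit vector to its nearest net point changes $g_j^\top\zeta$ by at most $2=o(\sqrt\Lambda)$. Hence, with high probability, every unit vector $\zeta$ satisfies
$$\max_{j\notin S}A_j^\top\zeta\ge\frac{1-\epsilon-o(1)}{\sqrt{\rho k}}.$$
Letting $\epsilon\to0$ slowly proves (G4). ∎
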